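# Heat capacity and Rényi entropies limit finite-time reversibility in spin lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamics regards two states of equal entropy as reversibly interconvertible, but does not say how fast reversibility can be approached. We study this question for a large isolated spin lattice in $d$ dimensions, driven for a time $\tau$ by arbitrary local interactions of bounded strength. We consider Gibbs states obeying a mixing and a concentration condition, which hold for all finite-range models at high temperature and for all non-interacting models at nonzero temperature. For such states, a difference between the initial and final heat capacities forces a dissipation per site of order at least $\tau^{-d}$. For non-interacting states of full rank and equal entropy, we construct a process that attains this order without any auxiliary system. A difference in any higher derivative of the Rényi entropies at order one also forces a power-law lower bound. Consequently, non-interacting states of full rank can be interconverted with superpolynomially small dissipation exactly when they are equivalent under majorization.

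---

Thermodynamics and information theory give different answers to the question of when a change of state is reversible. In the axiomatic thermodynamics of Lieb and Yngvason, two equilibrium states of a system are adiabatically equivalent whenever their entropies agree [1]. Weilenmann, Kraemer, Faist and Renner applied these axioms to microscopic systems and identified adiabatic accessibility with majorization [2]. In their model two states are equivalent only if their whole spectra agree, and hence all their Rényi entropies.

The two answers are usually reconciled by taking the system large. The conditions beyond the von Neumann entropy then become finite-size corrections, even in the presence of interactions [3]. That argument allows arbitrary unitaries on the entire system. A macroscopic process, however, is generated by local interactions and ends before signals have crossed the sample. Recent work on such processes establishes conservation of the entropy density, Planck's principle and bounds on extractable work [4–6]. It remains to determine how closely they can approach the reversible limit in a given time.

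Slowly driven systems in contact with a bath dissipate in proportion to $1/\tau$ [7], with a coefficient that collective control can reduce [8]. The closest earlier result to ours is due to Shiraishi and Tajima [9]. They bound the efficiency of an engine by observing that it reaches only the part of a bath within its light cone, which then acts as a finite bath (see also [10]). We consider a different situation: the whole lattice changes its state, and no net transport of heat or entropy is required.

In this Letter we show that there is still an obstruction, which comes from the fluctuations of entropy, and we determine its exact order for non-interacting systems. These fluctuations are known to govern irreversibility in finite systems [11–13]. In ergodic theory their variance obstructs exact codings with short coding lengths [14]. We prove that they constrain approximate quantum processes in arbitrarily large systems, with the volume of the light cone taking the place of the system size.

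We first describe the processes, the entropy measures and the states under consideration. We then state the lower bound (Theorem 1), the process that attains it (Theorem 2), and the resulting relation between the two notions of reversibility (Corollary 3). The proofs are in the Appendices.

*Adiabatic Processes of Finite Duration.*—The system occupies the torus $\Lambda=(\mathbb Z/M\mathbb Z)^d$, with $N=M^d$ sites of dimension $q$. Distances refer to the maximum norm. Fix a constant $g\ge1$, and call an operator a *local term at $x$* if it is self-adjoint, has norm at most $g$, and acts within distance $g$ of $x$.

A *process of duration $\tau$* is the unitary $U$ generated during $[0,\tau]$ by a Hamiltonian $\sum_x h_x(t)$, where $h_x(t)$ is a local term at $x$. The terms may depend arbitrarily on position, and piecewise continuously on time. Given an initial state $\rho$ and a target $\sigma$, the *dissipation* per site is

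$$
\Sigma=\frac1N D(U\rho U^\dagger\|\sigma),\qquad D(\omega\|\sigma)=\operatorname{tr}\omega(\ln\omega-\ln\sigma). \tag{1}
$$

Suppose that $\sigma$ is the Gibbs state of the final Hamiltonian at inverse temperature $\beta$. Then $N\Sigma$ is the entropy produced if the system subsequently relaxes to $\sigma$ in contact with a bath. If $\rho$ and $\sigma$ have equal entropy, $N\Sigma/\beta$ is the work spent in excess of the reversible value.

*Entropy Measures.*—Let $\kappa_k(\rho)$ be the $k$-th cumulant of the observable $-\ln\rho$ in the state $\rho$, divided by $N$. These numbers determine the Rényi entropies $S_\alpha=(1-\alpha)^{-1}\ln\operatorname{tr}\rho^\alpha$ near $\alpha=1$:

$$
\frac{S_\alpha(\rho)}N=\sum_{k\ge1}\frac{\kappa_k(\rho)}{k!}(1-\alpha)^{k-1}.
$$

Thus $\kappa_1$ is the von Neumann entropy $S$ per site. For a Gibbs state, $\kappa_2$ is the heat capacity per site in units of $k_{\mathrm B}$.

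*Equilibrium States.*—Write a Gibbs state as $\rho=e^{-K}$, where $K=\sum_x\phi_x+\text{const}$ and $\phi_x$ is a local term at $x$. For $Q\subset\Lambda$ put $K_Q=\sum_{x\in Q}(\phi_x-\operatorname{tr}\rho\phi_x)$. We call $\rho$ *regular* if it has the following two properties.

- **Mixing.** For disjoint $X,Y\subset\Lambda$ and $\delta=g|X|e^{-\operatorname{dist}(X,Y)/g}$, the marginals satisfy
$$e^{-\delta}\rho_X\otimes\rho_Y\le\rho_{X\cup Y}\le e^{\delta}\rho_X\otimes\rho_Y .$$
- **Concentration.** For all $Q$ and all real $u$, $\ \operatorname{tr}\rho\,e^{uK_Q}\le e^{gu^2|Q|}$.

With a constant $g$ independent of $M$, every tensor power of a full-rank state is regular. So is the Gibbs state of any bounded finite-range interaction, commuting or not, above a fixed temperature (Lemma 4).

*Main Results.*—The first result applies to every process, however finely it is controlled.

**Theorem 1.** *For each $k\ge2$ there is a constant $C=C(d,g,k)$ with the following property. If $\rho$ and $\sigma$ are regular, $\tau\ge1$ and $M\ge C\tau$, then every process of duration $\tau$ satisfies*

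$$
\Sigma\ \ge\ \frac{\big(\kappa_k(\rho)-\kappa_k(\sigma)\big)^2}{C\,\tau^{(2k-3)d}}-Ce^{-\tau/C}. \tag{2}
$$

*In particular, a difference $\Delta$ between the heat capacities per site costs at least $\Delta^2/(C\tau^d)$, up to an exponentially small term.*

The proof compares two consequences of small dissipation. First, the output resembles $\sigma$ on regions as large as the light cone, so it has the energy fluctuations of $\sigma$. Second, the process must obey the second law for perturbed inputs too, and this forces the output to inherit the entropy fluctuations of $\rho$. The two requirements conflict when the heat capacities differ.

The exponent $d$ cannot be improved.

**Theorem 2.** *Let $p$ and $r$ be full-rank states on $\mathbb C^q$ with $S(p)=S(r)$, and let $\rho=p^{\otimes N}$ and $\sigma=r^{\otimes N}$. There is $C=C(d,p,r)$ such that, for all $M$ and all $\tau\ge C$, some process of duration $\tau$ satisfies*

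$$
\Sigma\le C\left(\tau^{-d}+\tau/M\right).
$$

*The process uses nearest-neighbour interactions and no auxiliary system.*

Such a process dissipates a bounded amount in each cube of side proportional to $\tau$. It has to do so in the time a signal needs to cross the cube a bounded number of times, and without any initially pure workspace.

For $\rho=p^{\otimes N}$ and $\sigma=r^{\otimes N}$, define the optimal macroscopic dissipation as $\Sigma_*(\tau)=\limsup_{M\to\infty}\inf_U\Sigma$, where the infimum runs over processes of duration $\tau$.

**Corollary 3.** *Let $p$ and $r$ be full-rank states on $\mathbb C^q$, and let $\tau\to\infty$.*

1. *$\Sigma_*(\tau)\to0$ if and only if $S(p)=S(r)$. In that case $\Sigma_*(\tau)=O(\tau^{-d})$.*
2. *If the entropies agree and the heat capacities differ, then $\Sigma_*(\tau)=\Theta(\tau^{-d})$.*
3. *$\Sigma_*(\tau)$ decays faster than every power of $\tau$ if and only if $p$ and $r$ majorize each other.*

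*Discussion.*—Corollary 3 places both notions of reversibility in one macroscopic model. The equivalence of Lieb and Yngvason describes processes whose dissipation eventually vanishes. The equivalence of Ref. [2] describes those whose dissipation vanishes faster than every power of the duration. The single-shot conditions therefore keep an operational meaning in an infinite system.

In one dimension, Theorem 1 yields a lower bound of the familiar form $1/\tau$ without assuming linear response or a Markovian bath. Theorem 2 shows that this form is not a fundamental limit in higher dimensions, since $\tau^{-3}$ is attainable for non-interacting spins in three. An auxiliary lattice that starts in a regular state and has that same state as its target does not remove the obstruction. Cumulants are additive, so it changes only the constant in (2).

We have not proved a matching upper bound for interacting states, and we do not claim that the exponents in (2) are optimal for $k\ge3$. Critical states lie outside our assumptions. The process in Theorem 2 uses site-dependent control, and its constants have not been optimised.

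## Appendix A: Light cones and regular states

We use the Lieb–Robinson bound in the following form [15]. There are constants $v\ge g$ and $C$, depending only on $d$ and $g$, with this property. Let $U$ have duration $\tau\ge1$, let $R=\lceil v\tau\rceil$, and let $\phi$ be a local term at $x$. Then some self-adjoint operator $a$, acting within distance $R$ of $x$, satisfies

$$
\|a\|\le g,\qquad \|a-U^\dagger\phi U\|\le Ce^{-R/C}. \tag{A1}
$$

Write $\langle\cdot\rangle$ for the expectation in a regular state. If $O$ acts on $X$ and $P\ge0$ acts on $Y$, then splitting $O$ into four positive operators and using mixing gives

$$
|\langle OP\rangle-\langle O\rangle\langle P\rangle|\le4(e^\delta-1)\|O\|\langle P\rangle. \tag{A2}
$$

Splitting $P$ in the same way gives exponential clustering for arbitrary operators.

**Lemma 4.** *The following states are regular, with $g$ independent of $M$:*

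1. *$p^{\otimes N}$, for $p$ of full rank;*
2. *$e^{-\beta H}/\operatorname{tr}e^{-\beta H}$, where $H=\sum_xh_x$, each $h_x$ has norm at most one and acts within distance $r_0$ of $x$, and $0\le\beta\le\beta_*(d,q,r_0)$.*

*Proof.* In the first case mixing is trivial, and concentration is Hoeffding's lemma [16].

In the second case we write the state as a mixture of product states. Such a representation was first obtained in [17]; we need an explicit one. For a pure-state projector $\psi$ let $D_\psi=(q+1)\psi-1$, which has trace one and trace norm $2q-1$. Every single-site operator obeys $O=q\int\psi\operatorname{tr}(D_\psi O)\,d\psi$, with $d\psi$ the invariant probability measure. Hence

$$
\rho_Y=\int\frac{Z_Y(\psi)}{Z_\emptyset}\bigotimes_{x\in Y}\psi_x\,d\psi,\qquad
Z_Y(\psi)=\operatorname{tr}\Big[e^{-\beta H}\bigotimes_{x\in Y}D_{\psi_x}\bigotimes_{x\notin Y}\frac1q\Big].
$$

Expand the exponential, and group the monomials according to the set of terms $h_x$ that they contain. Each group factorises over the components $\gamma$ of this set, two terms being connected when their supports overlap. Thus $Z_Y$ is a polymer partition function. Its weights are real and bounded by $[C(e^\beta-1)]^{|\gamma|}$.

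For small $\beta$, the Kotecký–Preiss theorem [18] expresses $\ln Z_Y$ as an absolutely convergent real sum over clusters of polymers. In particular $Z_Y>0$. The clusters that touch a given site and have diameter at least $s$ contribute at most $Ce^{-s/C}$ in absolute value. In

$$
\ln Z_{X\cup Y}+\ln Z_\emptyset-\ln Z_X-\ln Z_Y
$$

only clusters touching both $X$ and $Y$ survive. This quantity is therefore bounded by $C|X|e^{-\operatorname{dist}(X,Y)/C}$, uniformly in $\psi$. Integration gives mixing.

The same expansion applies to $q^{-N}\operatorname{tr}e^{-\beta H}e^{u\sum_{x\in Q}h_x}$ for complex $u$ in a fixed disc $|u|\le u_0$. So $\ln\langle e^{u\sum_{x\in Q}h_x}\rangle$ is analytic there and bounded by $C|Q|$. Cauchy's estimate bounds the part beyond the linear term by $C|u|^2|Q|$ for $|u|\le u_0/2$. For larger real $u$, the same bound follows from $\|h_x\|\le1$. ∎

## Appendix B: Lower bound on the dissipation

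### 1. Notation and locality of cumulants

In this Appendix, constants $C$ depend only on $d$, $g$ and $k$. Let $\rho=e^{-K}$ and $\sigma=e^{-K'}$ have local terms $\phi_x$ and $\phi'_x$, and let $\omega=U\rho U^\dagger$. We write $\langle O\rangle=\operatorname{tr}\rho O$ and $\|O\|_2^2=\langle O^\dagger O\rangle$.

Let $a_x$ approximate $U^\dagger\phi'_xU$ as in (A1). Besides $K_Q$, and $K'_Q$ (which is centred in $\sigma$), we use

$$
A_Q=\sum_{x\in Q}(a_x-\langle a_x\rangle),\qquad W_Q=A_Q-K_Q .
$$

Set $\ell=4kR$ and $n=\ell^d$, and assume $M\ge12\ell$. The symbol $\eta$ stands for any quantity bounded in modulus by $Ce^{-R/C}$; it absorbs powers of $n$. Put

$$
\varepsilon=n\Sigma+e^{-R/C_0},
$$

where $C_0$ is large enough that each error $\eta$ below is $O(\varepsilon)$.

Define the boxes $B_x^j=x+[-j\ell,(j+1)\ell)^d$. A *grid* is a translate of $12\ell\cdot\{0,\dots,\lfloor M/12\ell\rfloor-1\}^d$. It has $J\ge N/(Cn)$ points, and its boxes $B^5_x$ are at least $\ell$ apart. An overline denotes the average over $x\in\Lambda$.

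The joint cumulant of operators $Z_1,\dots,Z_k$ is

$$
c(Z_1,\dots,Z_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\Big\langle\prod_{i\in b}Z_i\Big\rangle, \tag{B1}
$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$ and the operators keep their order. It is multilinear, and it vanishes if one argument is a constant. It also vanishes if the arguments form two mutually commuting, independent groups. We write $c_k(Z)=c(Z,\dots,Z)$, and indicate states other than $\rho$ by a superscript. Thus $N\kappa_k(\rho)=c_k(K_\Lambda)$ and $N\kappa_k(\sigma)=c^\sigma_k(K'_\Lambda)$.

**Lemma 5.** *Let $z_i$ have norm at most $2g$ and act within distance $R$ of $x_i$. If $\{x_1,\dots,x_k\}$ has diameter $s\ge\ell$, then $|c(z_1,\dots,z_k)|\le Ce^{-s/C}$ in any regular state.*

*Proof.* The points split into two groups at distance at least $s/k$. The corresponding supports have size at most $Cs^d$ and distance at least $s/k-2R\ge s/2k$. By clustering, every moment in (B1) factorises between the groups up to $Ce^{-s/C}$. Exact factorisation would give zero. ∎

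Consequently, when a cumulant of extensive sums is expanded, the tuples of diameter at least $\ell$ contribute $N\eta$ in total. The same proof with $g$ in place of $R$ gives $|\kappa_k(\rho)|,|\kappa_k(\sigma)|\le C$.

For $I\subset\{1,\dots,d\}$, let $Q_I$ be the box with corner $0$ whose sides have length $2\ell$ in the directions in $I$ and $\ell$ in the others. For $Z=A$ in the state $\rho$, and for $Z=K'$ in the state $\sigma$,

$$
c_k(Z_\Lambda)=\frac1n\sum_{x\in\Lambda}\sum_I(-1)^{d-|I|}c_k(Z_{x+Q_I})+N\eta. \tag{B2}
$$

Indeed, a tuple with widths $w_i<\ell$ in the coordinate directions receives the weight $n^{-1}\prod_i[(2\ell-w_i)-(\ell-w_i)]=1$ on the right. All other tuples receive bounded weights.

### 2. The output is locally close to the target

**Lemma 6.** *Let $\varepsilon_x=D(\omega_{B^5_x}\|\sigma_{B^5_x})$. Then $\overline{\varepsilon_x}\le C\varepsilon$, and for every $Q\subset B^4_x$,*

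$$
\|A_Q\|_2^2\le Cn(1+\varepsilon_x),\qquad
|c_k(A_Q)-c^\sigma_k(K'_Q)|\le Cn^{k-1}(\sqrt{\varepsilon_x}+\varepsilon_x)+\eta .
$$

*Proof.* By repeated use of mixing, the marginal of $\sigma$ on the boxes $B_x^5$ of a grid is at most $e^{J\eta}$ times the product of its marginals. Data processing, operator monotonicity of the logarithm and subadditivity of entropy give

$$
N\Sigma\ge\sum_{x\in\text{grid}}\varepsilon_x-J\eta .
$$

Averaging over grids proves the first claim.

Let $Z=K'_Q$, so that $\|Z\|\le Cn$. By concentration, $Z/\sqrt n$ is sub-Gaussian in $\sigma$, with a constant depending only on $d$ and $g$. For a real function $F$ of $Z$ and $\lambda>0$, data processing and the classical variational formula give

$$
\omega(F)-\sigma(F)\le\lambda^{-1}\big[\varepsilon_x+\ln\sigma(e^{\lambda(F-\sigma(F))})\big].
$$

If $|F|\le|Z|/\sqrt n$, the logarithm is at most $C\lambda^2$ for all $\lambda$. If $|F|\le Z^2/n$, this holds for $\lambda\le1/C$. Optimising over $\lambda$ and the sign of $F$, we obtain

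$$
|\omega(F)-\sigma(F)|\le
\begin{cases}C\sqrt{\varepsilon_x},&|F|\le|Z|/\sqrt n,\\ C(\sqrt{\varepsilon_x}+\varepsilon_x),&|F|\le Z^2/n.\end{cases} \tag{B3}
$$

Up to an additive constant, $A_Q$ differs from $U^\dagger ZU$ by $\eta$ in norm. So the second line of (B3) bounds $\|A_Q\|_2^2$ as claimed, and $c_k(A_Q)=c_k^\omega(Z)+\eta$.

It remains to compare (B1) in the states $\omega$ and $\sigma$. For the partition with one block, apply the second line of (B3) to $Z^k/(Cn^{k-1})$. For the other partitions, the first line gives, for $1\le j\le k$,

$$
|\omega(Z^j)-\sigma(Z^j)|\le Cn^{j-1/2}\sqrt{\varepsilon_x},\qquad
|\omega(Z^j)|,\,|\sigma(Z^j)|\le Cn^{j-1/2}(1+\sqrt{\varepsilon_x}).
$$

Replace the factors of the product one at a time. Use the first estimate for the factor being replaced, the second for one other factor, and $\|Z\|\le Cn$ for the rest. Each replacement costs at most $Cn^{k-1}(\sqrt{\varepsilon_x}+\varepsilon_x)$. ∎

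### 3. The second law for perturbed inputs

The next lemma is the central step. If $W$ were correlated with local observables of the input, a small bias of these observables would make the relative entropy in (1) negative.

**Lemma 7.** *Assume $\varepsilon\le1$. For each $x$, let $f_x$ act on $B^2_x$ and satisfy $\langle f_x\rangle=0$, $\|f_x\|\le1$ and $n\|f_x\|_2^2\le C(1+\varepsilon_x)$. Then*

$$
\overline{\big|\langle f_x^\dagger W_{B^4_x}\rangle\big|}\le C\sqrt\varepsilon .
$$

*Proof.* Fix a grid, and for each of its points choose a complex number $\theta_x$ of modulus $\theta\le1/2$. Put

$$
G_x=1+\theta_xf_x,\qquad G=\prod_{x\in\text{grid}}G_x,\qquad
X=\frac{G^\dagger G}{\langle G^\dagger G\rangle},\qquad
\tilde\rho=\frac{G\rho G^\dagger}{\langle G^\dagger G\rangle}.
$$

The state $\tilde\rho$ has the same spectrum as $\hat\rho=\rho^{1/2}X\rho^{1/2}$. Moreover $D(\hat\rho\|\rho)\le\langle X\ln X\rangle$ [19]. This is data processing for the map that prepares $\rho^{1/2}\Pi_i\rho^{1/2}/\langle\Pi_i\rangle$ on input $i$, where the $\Pi_i$ are the spectral projections of $X$. Hence

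$$
S(\tilde\rho)\ge\langle KX\rangle-\langle X\ln X\rangle .
$$

We have $0\le D(U\tilde\rho U^\dagger\|\sigma)=\operatorname{tr}\tilde\rho\,U^\dagger K'U-S(\tilde\rho)$. Subtracting $N\Sigma=\langle U^\dagger K'U\rangle-\langle K\rangle$ and using (A1) yields

$$
-N\Sigma-N\eta\le\operatorname{tr}\tilde\rho A_\Lambda-\langle K_\Lambda X\rangle+\langle X\ln X\rangle. \tag{B4}
$$

We evaluate the first two terms on the right site by site. For a site in the box $B^4_x$ of a grid point, apply (A2) to numerator and denominator, with $P=\prod_{y\ne x}G_y^\dagger G_y$. Since $\frac14\le G_x^\dagger G_x\le\frac94$, this removes all factors except $G_x$ at the cost of an error $\eta$. For a site outside all these boxes, take $P=G^\dagger G$; its centred terms contribute $\eta$. Up to $N\eta$, the two terms therefore equal

$$
\sum_{x\in\text{grid}}\frac{\langle G_x^\dagger A_{B^4_x}G_x\rangle-\langle K_{B^4_x}G_x^\dagger G_x\rangle}{1+\theta^2\|f_x\|_2^2}. \tag{B5}
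$$

Because $K$ commutes with $\rho$, we have $\langle[K_{B^4_x},f_x^\dagger]\rangle=\langle[K,f_x^\dagger]\rangle=0$. The first-order part of the numerator is thus $2\operatorname{Re}\big(\theta_x^*\langle f_x^\dagger W_{B^4_x}\rangle\big)$. Clustering gives $\|K_{B_x^4}\|_2\le C\sqrt n$, so the second-order part is bounded by

$$
\theta^2\big(\|A_{B^4_x}\|\,\|f_x\|_2^2+\|K_{B^4_x}\|_2\|f_x\|_2\big)\le C\theta^2(1+n\|f_x\|_2^2).
$$

The whole numerator is at most $Cn$ in modulus. Dropping the denominator therefore causes an error of the same order.

For the last term of (B4), let $X_x=G_x^\dagger G_x/\langle G_x^\dagger G_x\rangle$. Mixing gives $\ln X=\sum_x\ln X_x+J\eta$, where the last term is a scalar. By (A2), $\langle X\ln X_x\rangle=\langle X_x\ln X_x\rangle+\eta$. Finally, $\langle X_x\ln X_x\rangle\le\langle(X_x-1)^2\rangle\le C\theta^2$.

Choose the phases of the $\theta_x$ to make every first-order term as negative as possible. Divide (B4) by $J$ and average over grids. With Lemma 6 this gives

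$$
2\theta\,\overline{\big|\langle f_x^\dagger W_{B^4_x}\rangle\big|}\le C\varepsilon+C\theta^2 .
$$

Now take $\theta=\sqrt\varepsilon/2$. ∎

### 4. Proof of Theorem 1

We show that

$$
|\kappa_k(\rho)-\kappa_k(\sigma)|\le Cn^{k-2}\sqrt\varepsilon. \tag{B6}
$$

The cumulants are bounded, so we may assume $\varepsilon\le1$. Equation (B2), Lemma 6 and concavity of the square root give

$$
|c_k(A_\Lambda)-N\kappa_k(\sigma)|\le CNn^{k-2}\sqrt\varepsilon. \tag{B7}
$$

Next we compare $c_k(A_\Lambda)$ with $c_k(K_\Lambda)$. As $K_\Lambda$ commutes with $\rho$, it can be moved from the first position of a cumulant to the last. Hence the following sum telescopes:

$$
c_k(A_\Lambda)-c_k(K_\Lambda)=\sum_{j=0}^{k-1}c(\underbrace{K_\Lambda,\dots,K_\Lambda}_{k-1-j},\underbrace{A_\Lambda,\dots,A_\Lambda}_{j},W_\Lambda).
$$

Write one summand as $c(Z^1_\Lambda,\dots,Z^{k-1}_\Lambda,W_\Lambda)$, with each $Z^i$ equal to $K$ or $A$. By Lemma 5 it equals

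$$
\frac1n\sum_{x\in\Lambda}c\big(Z^1_{B^0_x},Z^2_{B^1_x},\dots,Z^{k-1}_{B^1_x},W_{B^4_x}\big)+N\eta, \tag{B8}
$$

because every tuple of diameter less than $\ell$ is counted exactly $n$ times, and no tuple more often.

As a function of its last argument, the cumulant in (B8) has the form $\langle P_x\,\cdot\,\rangle$. By (B1), $P_x$ is a bounded linear combination of products of the first $k-1$ arguments and of their moments, each of total degree $k-1$. It acts on $B^2_x$. Inserting the identity as last argument shows that $\langle P_x\rangle=0$.

Each of these arguments has operator norm at most $Cn$. By clustering and Lemma 6, it has 2-norm at most $C\sqrt{n(1+\varepsilon_x)}$. In each term of $P_x^\dagger$, estimate the rightmost operator in the 2-norm and everything else in operator norm. For a scalar term, do the same inside one of its moments. We obtain

$$
\|P_x\|\le Cn^{k-1},\qquad\|P_x^\dagger\|_2\le Cn^{k-3/2}\sqrt{1+\varepsilon_x}.
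$$

Lemma 7 therefore applies to $f_x=P_x^\dagger/(Cn^{k-1})$, and bounds (B8) by $CNn^{k-2}\sqrt\varepsilon$. Together with (B7), this proves (B6).

Squaring (B6) gives

$$
\big(\kappa_k(\rho)-\kappa_k(\sigma)\big)^2\le Cn^{2k-4}\big(n\Sigma+e^{-R/C_0}\big).
$$

Since $n\le C\tau^d$ and $R\ge\tau$, this implies (2). ∎

## Appendix C: A process that attains the bound

If $p$ is maximally mixed, then $r=p$ and there is nothing to prove. Otherwise, single-site unitaries make both states diagonal, with probabilities labelled so that $p_1\ne p_2$ and $r_1\ne r_2$. Their common entropy is $S<\ln q$. One basis state serves as the digit $0$, and a site in that state is called *clean*.

We construct a circuit on a cube of side $L$, a large power of two, with $n=L^d$ sites. It permutes basis states and consists of $O(L)$ layers of disjoint nearest-neighbour gates. Each layer takes time at most $\pi$.

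In this Appendix, constants depend on $d$, $p$ and $r$. *Negligible* means smaller than every power of $1/n$, and $\tilde O$ hides powers of $\ln n$. The construction draws on algorithmic cooling [20], enumerative coding [21], and the idea of encoding along a tree with very small redundancy at each node [22].

### 1. Circuits and types

We use three standard facts.

**(F1)** Any fixed permutation of the sites of a cube of side $\lambda$ is a product of $O(\lambda)$ layers of nearest-neighbour swaps [23].

**(F2)** Suppose that an injective map on a set of strings, and its inverse, have Boolean circuits of size $s$ and depth $h$. Then the map can be performed in place with $O(s)$ clean sites, which are returned clean, in $O(h)$ layers of reversible gates of bounded size [24]. Each such gate is a bounded product of two-site unitaries. By (F1), the map takes $O(hs^{1/d})$ nearest-neighbour layers on a cube of $O(s)$ sites.

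**(F3)** Multiplication and division of $\lambda$-bit integers, $\lambda\le n$, have circuits of size $\tilde O(\lambda)$ and depth $\tilde O(1)$ [25]. Logarithms, exponentials and $\ln j!$ for $j\le n$ can be evaluated to $\tilde O(1)$ significant bits by circuits of size $\tilde O(1)$ [26].

The *type* $t$ of a string of length $s$ is its vector of letter counts. Let $T_t$ be the set of strings of this type, and put

$$
K_p(t)=-\sum_it_i\ln p_i,\qquad z=(t-sp)/\sqrt s .
$$

Call $t$ *typical* if $|z|_\infty\le\ln n$. By Hoeffding's inequality [16], atypical types have negligible probability. For typical $t$, and $s$ at least a fixed positive power of $n$, Stirling's formula gives

$$
e^{-C(1+|z|^2)}\le s^{(q-1)/2}\,|T_t|\,e^{-K_p(t)}\le C. \tag{C1}
$$

The same definitions and bounds apply to $r$.

### 2. Compression within cells

Divide the cube into cubic cells of $m$ sites, where $m$ is a power of two and $m=\Theta(n^{\nu})$ for a small constant $\nu>0$. Let

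$$
\mu=\lfloor(mS-m^{2/3})/\ln q\rfloor .
$$

This number is the same for $p$ and $r$. For a typical type of length $s=2^jm$, put $w(t)=|T_t|q^{-\mu s/m}$. By (C1),

$$
\ln w(t)=(1+o(1))\,s\,m^{-1/3}. \tag{C2}
$$

Write the lexicographic rank of the content of a cell within its type class as $uq^\mu+v$, where $0\le v<q^\mu$. For a typical type, $0\le u<w(t)$. The *compressed form* of the cell stores $v$ on $\mu$ sites and the *register* $(t,u)$ on $O(m^{2/3})$ sites, in a layout common to $p$ and $r$. The remaining sites are clean. They form a fixed positive fraction of the cell, since $S<\ln q$.

**Lemma 8.** *For small $\nu$, a circuit of at most $L$ layers brings all cells into compressed form, except on a set of inputs of negligible probability.*

*Proof.* We first produce one clean site in each cell. For a large constant $b$, the $q^{b-1}$ most likely strings of length $b$ have probability at least $0.99$. A permutation of the strings therefore makes the first of $b$ sites clean with that probability.

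Since $3q-2\le q^2$, there is also a permutation of strings of length three that makes the first site clean whenever at least two were. On independent inputs it reduces a failure probability $e$ to at most $3e^2$. Iterating along a ternary tree inside the cell gives one site that is clean except with probability $e^{-\Omega(\sqrt m)}$. This uses polynomially many gates in $m$ and no workspace.

When this succeeds and the type is typical, the other $m-1$ sites determine the original content of the cell, and hence its compressed form. Both this map and its inverse have circuits of size polynomial in $m$, because ranks are sums of multinomial coefficients [21].

Collect the cells into cubic groups of polynomially many cells. Choose the groups large enough that their clean sites provide the workspace required by (F2) for one cell. Process the cells of each group one after another, and all groups in parallel. The number of layers and the size of a group are at most $m^{b'}$, with $b'$ independent of $\nu$. Choose $\nu$ so that $m^{b'}\le L$. ∎

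The strings $v$ will remain unchanged. The registers occupy only $O(nm^{-1/3})$ sites, which leaves room for a global computation on them.

### 3. Combining the registers

Arrange the cells as the leaves of a balanced binary tree. The type of a node is the sum of the types of the cells below it.

**Lemma 9.** *Consider the lists of cell registers for which every node has a typical type. They admit an injective encoding as pairs $(t,u)$, where $t$ is the type of the root and $0\le u<\mathcal R(t)$. Here $\mathcal R(t)\ge w(t)$, and $\mathcal R(t)/w(t)-1$ is negligible. The encoding and its inverse have circuits of size $\tilde O(nm^{-1/3})$ and depth $\tilde O(1)$.*

*Proof.* Put $\gamma=e^{-\ln^3n}$. For a typical type of length $s=2^jm$, use (F3) to compute an integer $\mathcal R(t)$ that approximates $(1+\sqrt\gamma)^{3^j}w(t)$ with relative error at most $\gamma$. This is possible because $w(t)\gg1/\gamma$ by (C2). Since $3^j\le n^2$, these integers have the stated size. In particular $u<\mathcal R(t)$ at the leaves.

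Suppose that the children of a node carry $(t^1,u_1)$ and $(t^2,u_2)$, and let $t=t^1+t^2$. Define

$$
h(t^1)=\frac{|T_{t^1}|\,|T_{t-t^1}|}{|T_t|},\qquad F(t^1)=\sum_{y<t^1}h(y),
$$

where types are ordered lexicographically by their first $q-1$ entries. The function $h$ is a multivariate hypergeometric distribution. For typical children, $h(t^1)=w(t^1)w(t^2)/w(t)$, and (C1) gives $h(t^1)\ge e^{-C\ln^2n}$.

For any argument, an approximation $\tilde F$ with $|\tilde F-F|\le\gamma$ can be computed in size $\tilde O(\sqrt s)$ and depth $\tilde O(1)$. To see this, split the sum according to the first entry $i$ in which $y$ differs from the argument. The probability of specified values for the first $i$ entries is a ratio of $O(q)$ factorials. By Hoeffding's inequality for sampling without replacement, only values with $|y_i-t_i/2|\le\sqrt s\ln^2n$ need to be included.

Assign to the node the integer

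$$
u=\big\lceil\mathcal R(t)\,(\tilde F(t^1)+3\gamma)\big\rceil+u_1\mathcal R(t^2)+u_2 .
$$

We have

$$
\frac{\mathcal R(t^1)\mathcal R(t^2)}{\mathcal R(t)}\le h(t^1)\,\frac{1+4\gamma}{1+\sqrt\gamma}
$$

and $h(t^1)\sqrt\gamma\gg\gamma$. It follows that

$$
F(t^1)+2\gamma\le\frac u{\mathcal R(t)}\le F(t^1)+h(t^1)-2\gamma .
$$

In particular $u<\mathcal R(t)$. Moreover, $\tilde F(y)<u/\mathcal R(t)$ holds exactly when $y\le t^1$. A binary search with $O(\ln n)$ steps therefore recovers $t^1$, and a division recovers $u_1$ and $u_2$.

By (C2) and (F3), a node requires size $\tilde O(sm^{-1/3})$ and depth $\tilde O(1)$ in either direction. There are $n/s$ nodes of length $s$, and $O(\ln n)$ levels. ∎

### 4. Matching the two distributions

Choose a constant $A$ such that a string drawn from $p^{\otimes n}$ satisfies $|z|^2\le A\ln n$, except with probability at most $n^{-2}$. Subscripts $p$ and $r$ distinguish the two versions of the preceding construction.

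**Lemma 10.** *There is an injection $(t,u)\mapsto(t',u')$, defined for $|z|^2\le A\ln n$ and $0\le u<\mathcal R_p(t)$, such that $t'$ is typical for $r$, $\,0\le u'<\mathcal R_r(t')$, and*

$$
K_r(t')\le K_p(t)+C(1+|z|^2). \tag{C3}
$$

*The injection and its inverse have circuits of size $\tilde O(nm^{-1/3})$ and depth $\tilde O(1)$.*

*Proof.* Let $\delta_p=|\ln(p_1/p_2)|$ and $\delta_r=|\ln(r_1/r_2)|$. Put $E(t)=K_p(t)+B(1+|z|^2)$, with a constant $B$ to be chosen. Set

$$
t'_i=t_i-\lfloor np_i\rfloor+\lfloor nr_i\rfloor\qquad(i\ge3).
$$

This fixes $t'_1+t'_2$, and $K_r(t')$ is then affine in $t'_1$ with slope $\pm\delta_r$. Using arithmetic on $O(\ln n)$ bits, choose an integer $t'_1$ with $|K_r(t')-E(t)|\le\delta_r$. This gives (C3).

Both distributions have entropy $S$. With $z'=(t'-nr)/\sqrt n$, we thus have

$$
K_p(t)-nS=-\sqrt n\sum_iz_i\ln p_i,\qquad K_r(t')-nS=-\sqrt n\sum_iz'_i\ln r_i .
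$$

Hence $|z'|\le C(1+|z|)$, where $C$ does not depend on $B$ once $n$ is large. In particular $t'$ is a typical type for $r$.

For fixed $t_3,\dots,t_q$ and large $n$, the function $E$ is monotone in $t_1$ on the domain, with slope at least $\delta_p/2$ in modulus. Fix an integer $b>4\delta_r/\delta_p$. Two types with the same image $t'$ then have first entries that differ by less than $b$. So the choice

$$
u'=bu+(t_1\bmod b)
$$

makes the map injective. It is inverted by locating $t_1$ up to a bounded error with a binary search on $E$, and then testing the remaining candidates. The circuit bounds follow from (F3).

Finally, (C1) gives

$$
\ln\frac{|T_{t'}|}{|T_t|}\ge(B-C)(1+|z|^2)-\delta_r ,
$$

with $C$ independent of $B$. For large $B$ this exceeds $\ln2b$. Then $u'<b\,\mathcal R_p(t)\le2b\,w(t)\le w(t')\le\mathcal R_r(t')$. ∎

### 5. Proof of Theorem 2

The circuit has three stages.

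1. Apply the circuit of Lemma 8 for $p$.
2. Move the registers and $\tilde O(nm^{-1/3})$ clean sites into a subcube. There perform in place the composition of the encoding for $p$, the injection of Lemma 10 and the decoding for $r$. Move everything back.
3. Apply the inverse of the circuit of Lemma 8 for $r$.

By (F1), the moves in stage 2 take $O(L)$ layers. By (F2), the computation takes $\tilde O(Lm^{-1/(3d)})=o(L)$ layers. The whole circuit therefore has $O(L)$ layers.

Let $\mathcal G_p$ be the set of strings on which Lemma 8 succeeds and all nodes are typical. Define $\mathcal G_r$ likewise. Their complements have negligible probability under $p^{\otimes n}$ and $r^{\otimes n}$, respectively. Their elements are encoded injectively by triples $(t,u,\mathbf v)$, where $\mathbf v$ collects the strings $v$ of all cells.

Call an input *successful* if it lies in $\mathcal G_p$, satisfies $|z|^2\le A\ln n$, and its image $(t',u',\mathbf v)$ encodes an element of $\mathcal G_r$. On such an input the circuit outputs that element, which has type $t'$.

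We check that the last condition rarely fails. Give the weight $e^{-K_r(t')}$ to each triple with $t'$ typical and $0\le u'<\mathcal R_r(t')$. By Lemma 9, the total weight exceeds one by at most a negligible amount. The triples encoding $\mathcal G_r$ have weight $r^{\otimes n}(\mathcal G_r)$, so the remaining ones have negligible weight. Each of them is the image of at most one input. By (C3), the probability of that input is at most $n^C$ times the weight of the triple. Altogether, the input is unsuccessful with probability $O(n^{-2})$.

On every string we have $0\le K_p,K_r\le Cn$, and $\mathbb E|z|^2\le1$. By (C3), the expectation of $K_r$ on the output is at most $nS+C$. The circuit $V$ preserves entropy, so

$$
D(Vp^{\otimes n}V^\dagger\|r^{\otimes n})\le C .
$$

Choose $L=\Theta(\tau)$ so that the circuit runs within time $\tau$. Apply it in parallel to $\lfloor M/L\rfloor^d$ disjoint cubes. The remaining sites form a fraction at most $dL/M$ of the lattice, and each contributes a bounded relative entropy. Hence $\Sigma\le C(L^{-d}+L/M)$. ∎

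## Appendix D: Proof of Corollary 3

Let $\bar\omega$ be the average single-site marginal of $U\rho U^\dagger$. Since $U$ preserves entropy, $\Sigma=-\operatorname{tr}\bar\omega\ln r-S(p)$. Subadditivity and concavity of entropy give $D(\bar\omega\|r)\le\Sigma$. If $\Sigma\to0$ along a sequence of processes, then $\bar\omega\to r$, and hence $S(r)=S(p)$. The converse in part 1 is Theorem 2.

Part 2 follows from Theorem 2, Lemma 4 and Theorem 1 with $k=2$.

For part 3, suppose that $\Sigma_*$ decays faster than every power. By part 1 and Theorem 1, all cumulants of $-\ln p$ in $p$ equal those of $-\ln r$ in $r$. These variables are bounded, so their distributions coincide. The probability of the value $-\ln\lambda$ is $\lambda$ times the multiplicity of the eigenvalue $\lambda$. Thus $p$ and $r$ have the same spectrum, which is equivalent to mutual majorization. Conversely, equal spectra are related by a single-site unitary, so $\Sigma_*(\tau)=0$ for $\tau\ge\pi$. ∎
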